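# Consistency by Truncation: A Short Proof for the Switch Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Erven, Grünwald and de Rooij showed that the switch distribution selects the true model in the limit, as Bayes factors do, while predicting at the minimax rate in a range of nonparametric problems. Their consistency proof combines a comparison of prior weights, a topological construction of a separating event, and a limit theorem for likelihood ratios. We replace all three by one classical inequality, which we prove in a few lines. The argument needs no topology, no martingale convergence theorem and no Radon–Nikodym theorem. It also gives a stronger result: the prior only has to give positive mass to using the true model from the start.

## 1 Introduction: Many Ways to Be Wrong

We study model selection from a countable list of parametric models. The switch distribution [1, 2, 3] places a prior on strategies that change model finitely often, and selects the model that is most probably in use at the current sample size. Its main theorem, Theorem 1 of [2], states that this procedure is consistent. Our aim is a simpler proof of that theorem.

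### 1.1 The Truncation Argument

Suppose model $k^*$ is true. No single switching strategy threatens consistency. If its last switch is to $k^*$, it eventually stops voting for a wrong model. If its last switch is to another model, its likelihood ratio against model $k^*$ tends to zero. The difficulty is that there are infinitely many strategies, so at every sample size some of them have not yet made their last switch.

We do not analyze these strategies at all. Keep a finite set of strategies that carries all but $\delta$ of the prior mass. Its contribution vanishes term by term. The remaining strategies together form a measure of mass at most $\delta$. Whatever they do, the probability that their combined likelihood ratio ever exceeds $\epsilon$ is at most $\delta/\epsilon$. Now let $\delta\to0$.

The inequality that controls the remainder also shows that the individual terms vanish. It is therefore the only tool we need.

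### 1.2 Organization

Section 2 fixes notation. Section 3 states the consistency theorem and its non-Bayesian variant, and proves the inequality. Section 4 combines consistency with the minimax rate for histograms. Section 5 compares the argument with earlier work, and Section 6 concludes. The theorems are proved in Appendix A. The complete proof of the main theorem consists of Lemma 3 and Appendix A.1.

## 2 The Switch Distribution

### 2.1 Preliminaries

Outcomes $X_1,X_2,\ldots$ take values in a measurable space $\mathcal X$ with a $\sigma$-finite reference measure. In [2] this is a subset of $\mathbb R^d$ with Lebesgue or counting measure. Write $x^n=(x_1,\ldots,x_n)$ and $x_{t+1}^n=(x_{t+1},\ldots,x_n)$.

A *prediction strategy* $p$ specifies conditional densities $p(x_{n+1}\mid x^n)$, which are measurable functions of $x^{n+1}$. Their products $p(x^n)$ and $p(x_{t+1}^n\mid x^t)$ are the finite-dimensional densities of a distribution $P$ for $X^\infty$ and of its conditional distributions $P(X_{t+1}^\infty\mid x^t)$. With $P$-probability 1, $p(X^n)>0$ for all $n$.

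Each model $\mathcal M_k=\{p_\theta:\theta\in\Theta_k\}$, $k\in\mathbb Z^+$, is represented by one prediction strategy $\bar p_k$. This strategy is *Bayesian with prior* $w_k$ if $\bar p_k(x^n)=\int p_\theta(x^n)\,w_k(d\theta)$ for all $n$. In that case
$$\bar P_k(A)=\int P_\theta(A)\,w_k(d\theta)\qquad\text{for all measurable }A\subseteq\mathcal X^\infty, \tag{1}$$
because both sides have the same finite-dimensional marginals.

### 2.2 Model Selection by Switching

Let $\mathbb S$ be the countable set of finite sequences $\mathbf s=((t_1,k_1),\ldots,(t_m,k_m))$ with integer switch-points $0=t_1<\cdots<t_m$ and model indices $k_i\in\mathbb Z^+$. Let $K_{n+1}(\mathbf s)=k_i$ for the largest $i$ with $t_i\le n$. The strategy that follows $\mathbf s$ is
$$q_{\mathbf s}(x_{n+1}\mid x^n)=\bar p_{K_{n+1}(\mathbf s)}(x_{n+1}\mid x^n),$$
and its distribution is $Q_{\mathbf s}$. We write $(0,k)$ for the element of $\mathbb S$ that uses model $k$ without ever switching.

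**Definition 1 (Switch distribution [1, 2]).** For a probability mass function $\pi$ on $\mathbb S$, the switch distribution $P_{\rm sw}$ has marginal densities and posterior
$$p_{\rm sw}(x^n)=\sum_{\mathbf s\in\mathbb S}\pi(\mathbf s)q_{\mathbf s}(x^n),\qquad
\pi(K_{n+1}=k\mid x^n)=\frac{\sum_{\mathbf s:K_{n+1}(\mathbf s)=k}\pi(\mathbf s)q_{\mathbf s}(x^n)}{p_{\rm sw}(x^n)}.$$

The associated model selection criterion chooses a $k$ of largest posterior probability.

## 3 Consistency

Two distributions are *mutually singular* if some event has probability 1 under the first and 0 under the second.

**Theorem 1 (Consistency).** *Fix $k^*\in\mathbb Z^+$, let $\bar p_{k^*}$ be Bayesian with prior $w_{k^*}$, and let $\pi(0,k^*)>0$. Assume that $\bar P_{k^*}(X_{t+1}^\infty\mid x^t)$ and $\bar P_k(X_{t+1}^\infty\mid x^t)$ are mutually singular whenever $k\ne k^*$, $t\ge0$ and $x^t\in\mathcal X^t$. Then, for $w_{k^*}$-almost every $\theta^*\in\Theta_{k^*}$,*
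$$\pi(K_{n+1}=k^*\mid X^n)\longrightarrow1\qquad\text{with }P_{\theta^*}\text{-probability }1. \tag{2}$$

The hypotheses of [2, Theorem 1] imply these for every $k^*$, and the conclusion is the same. That theorem assumes in addition that, for some constant $c$,
$$\pi(E_{\mathbf s})\le c\,\pi(\mathbf s)\qquad\text{for all }\mathbf s\in\mathbb S, \tag{3}$$
where $E_{\mathbf s}$ is the set of proper extensions of $\mathbf s$. Theorem 1 shows that (3) can be dropped.

The same proof covers a non-Bayesian $\bar p_{k^*}$, provided it keeps up with a Bayesian strategy on a set of parameters $\Theta'\subseteq\Theta_{k^*}$.

**Condition.** There is a Bayesian strategy $\bar p^{\rm B}$ for $\mathcal M_{k^*}$, with strictly positive prior density, such that:

1. For every $\theta\in\Theta'$, $\inf_n\bar p_{k^*}(X^n)/\bar p^{\rm B}(X^n)>0$ with $P_\theta$-probability 1.
2. $\bar P^{\rm B}(X_{t+1}^\infty\mid x^t)$ and $\bar P_k(X_{t+1}^\infty\mid x^t)$ are mutually singular whenever $k\ne k^*$, $t\ge0$ and $x^t\in\mathcal X^t$.

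**Theorem 2 (Consistency, non-Bayesian strategies).** *If the Condition holds and $\pi(0,k^*)>0$, then (2) holds for Lebesgue-almost every $\theta^*\in\Theta'$.*

The hypotheses of [2, Theorem 2] imply the Condition with $\Theta'$ the interior of $\Theta_{k^*}$. This recovers that theorem, whose proof tacitly treats the non-interior parameters as a null set.

Both theorems rest on the following classical inequality, whose origin is discussed in Section 5.2.

**Lemma 3 (First Crossing Lemma).** *Let $P$ be a probability measure and $Q$ a finite measure on $\mathcal X^\infty$, with finite-dimensional densities $p(x^n)$ and $q(x^n)$. Let $L=\limsup_n q(X^n)/p(X^n)$, which is defined $P$-almost surely. Then for every $\epsilon>0$ and every event $A$,*
$$\epsilon\,P(A\cap\{L>\epsilon\})\le Q(A). \tag{4}$$
*In particular:*

*(a) $P(L>\epsilon)\le Q(\mathcal X^\infty)/\epsilon$.*

*(b) If $P$ and $Q$ are mutually singular, then $L=0$ with $P$-probability 1.*

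*Proof.* First let $A$ depend only on $X^N$ for some $N$. For $n\ge N$, let $A_n$ be the part of $A$ on which $n$ is the first index from $N$ onwards with $q(X^n)>\epsilon\,p(X^n)$. The sets $A_n$ are disjoint and cover $A\cap\{L>\epsilon\}$. Since $A_n$ depends only on $X^n$, integrating the densities over it gives $\epsilon P(A_n)\le Q(A_n)$. Summing over $n$ gives (4).

Such events $A$ form an algebra that generates the product $\sigma$-algebra, and (4) is preserved under increasing and decreasing limits of $A$. By the monotone class theorem, (4) holds for all events.

For (a), take $A=\mathcal X^\infty$. For (b), take $A$ with $P(A)=1$ and $Q(A)=0$, and let $\epsilon\downarrow0$. ∎

## 4 Risk Convergence Rates

### 4.1 Restrictions on the Prior

The rate results of [2] are stated for priors of the form
$$\pi(\mathbf s)=\pi_{\rm M}(m)\,\pi_{\rm K}(k_1)\prod_{i=2}^m\pi_{\rm T}(t_i\mid t_i>t_{i-1})\,\pi_{\rm K}(k_i), \tag{5}$$
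where $\pi_{\rm M},\pi_{\rm K},\pi_{\rm T}$ have full support on $\mathbb Z^+$ and
$$-\ln\pi_{\rm M}(m)=O(m),\qquad-\ln\pi_{\rm K}(k)=O(\ln k),\qquad-\ln\pi_{\rm T}(t)=O(\ln t). \tag{6}$$
Not all of these satisfy (3). For example, $\pi_{\rm M}(m)=1/(m(m+1))$ gives $\pi(E_{\mathbf s})/\pi(\mathbf s)=m$. All of them are covered by Theorem 1, so asking for consistency as well as fast convergence puts no further restriction on the prior.

### 4.2 Example: Histograms

To have both halves of the AIC–BIC result in one place, we include a direct proof of the histogram rate in [2, Theorem 4]. The consistency theorems do not depend on it.

Let $\mathcal M^*$ consist of the i.i.d. distributions on $[0,1]$ whose density satisfies $0<c_0\le p^*\le c_1$ and $|(p^*)'|\le c_2$. Divide $[0,1]$ into $k$ equal bins and set
$$\bar p_k(x\mid x^n)=\frac{k(N+1)}{n+k},$$
where $N$ counts the outcomes in $x^n$ that share a bin with $x$. The risk of a strategy $q$ on outcome $i$ is $r_i(P^*,Q)=E_{P^*}\ln\big(p^*(X_i)/q(X_i\mid X^{i-1})\big)$.

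**Theorem 4 ([2]).** *If $\pi$ satisfies (5) and (6), then*
$$\sup_{P^*\in\mathcal M^*}\sum_{i=1}^n r_i(P^*,P_{\rm sw})\le14\,(1+c_2^2/c_0)\,n^{1/3}+O\big((\ln n)^2\big).$$

For $c_0<1<c_1$ and $c_2>0$, the order $n^{1/3}$ is minimax; see [2, Section 4.3].

## 5 Relevance and Earlier Work

### 5.1 The Original Proof

Consistency of the switch distribution is due to van Erven, Grünwald and de Rooij [1, 2, 3]. Later work [4, 5] quotes their result, and we know of no essentially different proof. The comparison below is with the text of [2]; we have not made a line-by-line comparison with the journal version [3]. The proof in [2] has three main steps.

1. **Comparing prior weights.** Condition (3) is used to bound the strategies that are wrong at time $n$ by one fixed mixture of strategies that end in a wrong model. Truncation makes both this step and (3) unnecessary.

2. **Constructing a separating event.** Each component of that mixture is shown to be singular with respect to $\bar P_{k^*}$. For uncountable $\mathcal X$, the separating events for different histories need not combine into a measurable set. This is repaired in [2, Appendix A.3] by an argument of Harremoës, using outer regularity, a countable base, a measurable partition of the histories and a limit of approximately separating sets. We never combine separating events. Each is used with its history held fixed, to prove that a likelihood ratio tends to zero, and that event is measurable from the outset.

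3. **Passing to likelihood ratios.** Singularity is transferred to the mixture, and a limit theorem is quoted from Barron [6, Lemma 3.1]. We need no singularity of mixtures, and the limit theorem is our Lemma 3(b), proved above.

We retain from [2] the lower bound on $p_{\rm sw}$ by a single term, the conditioning at the last switch-point, and the passage from $\bar P_{k^*}$ to almost every $P_{\theta^*}$. The last of these goes back to Doob [7].

### 5.2 Origin of the Tools

Lemma 3 is not new. Part (a) is a form of Ville's inequality [8], and the version localized to an event $A$ is essentially the argument of Sparre Andersen and Jessen [9]. Using limits of likelihood ratios to obtain measurability in a parameter is a device usually credited to Doob. Extending almost sure convergence by a maximal inequality is also a standard technique. Our contribution is the observation that this one inequality, used twice, proves the whole consistency theorem and removes (3).

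In the proof of Theorem 4, the geometrically spaced switch-points come from [2]. The binomial estimate, which replaces the risk bound quoted there, is a standard calculation for histograms; compare [10].

## 6 Conclusion and Future Work

Given the singularity assumption, the switch distribution is consistent because every switching strategy eventually settles on one model, and a prior on a countable set is almost concentrated on a finite set. The argument is qualitative. To turn it into a rate of posterior concentration, one would need a quantitative form of the singularity assumption, to be balanced against the prior mass of the discarded strategies.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write $p=\bar p_{k^*}$ and $P=\bar P_{k^*}$, and define
$$Z_n(\mathbf s)=\mathbf 1\{K_{n+1}(\mathbf s)\ne k^*\}\,\frac{q_{\mathbf s}(X^n)}{p(X^n)},\qquad Z_n=\sum_{\mathbf s\in\mathbb S}\pi(\mathbf s)Z_n(\mathbf s).$$
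It is enough to prove that
$$Z_n\to0\qquad\text{with }P\text{-probability }1. \tag{7}$$
Indeed, $p_{\rm sw}\ge\pi(0,k^*)\,p$, so $\pi(K_{n+1}\ne k^*\mid X^n)\le Z_n/\pi(0,k^*)$. By (1), an event of $P$-probability 1 has $P_{\theta^*}$-probability 1 for $w_{k^*}$-almost every $\theta^*$.

*Each term vanishes.* Fix $\mathbf s$, with last pair $(t,k)$. If $k=k^*$, then $Z_n(\mathbf s)=0$ for all $n\ge t$. Otherwise, for $n>t$,
$$Z_n(\mathbf s)=\frac{q_{\mathbf s}(X^t)}{p(X^t)}\cdot\frac{\bar p_k(X_{t+1}^n\mid X^t)}{p(X_{t+1}^n\mid X^t)}.$$
The first factor is almost surely finite and does not depend on $n$. For each fixed $x^t$, apply Lemma 3(b) to the mutually singular distributions $P(\cdot\mid x^t)$ and $\bar P_k(\cdot\mid x^t)$. It shows that the second factor tends to zero with $P(\cdot\mid x^t)$-probability 1. The event $\{Z_n(\mathbf s)\to0\}$ is measurable, so integrating over $x^t$ shows that it has $P$-probability 1.

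*The sum vanishes.* Let $F\subset\mathbb S$ be finite. By the previous paragraph, with $P$-probability 1,
$$\limsup_nZ_n=\limsup_n\sum_{\mathbf s\notin F}\pi(\mathbf s)Z_n(\mathbf s)\le\limsup_n\frac{\sum_{\mathbf s\notin F}\pi(\mathbf s)q_{\mathbf s}(X^n)}{p(X^n)}.$$
Lemma 3(a), applied to $Q=\sum_{\mathbf s\notin F}\pi(\mathbf s)Q_{\mathbf s}$, therefore gives
$$P\Big(\limsup_nZ_n>\epsilon\Big)\le\frac{\pi(\mathbb S\setminus F)}{\epsilon}.$$
Letting $F$ increase to $\mathbb S$, and then $\epsilon\downarrow0$, proves (7). ∎

### A.2 Proof of Theorem 2

The proof of (7) uses only that the conditional distributions of $P$ are singular with respect to those of $\bar P_k$ for $k\ne k^*$. By part 2 of the Condition, (7) therefore holds with $p=\bar p^{\rm B}$ and $P=\bar P^{\rm B}$. Since the prior density is positive, (1) gives $Z_n\to0$ with $P_{\theta^*}$-probability 1 for Lebesgue-almost every $\theta^*$. Finally, $p_{\rm sw}\ge\pi(0,k^*)\,\bar p_{k^*}$, so
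$$\pi(K_{n+1}\ne k^*\mid X^n)\le\frac{Z_n}{\pi(0,k^*)}\cdot\frac{\bar p^{\rm B}(X^n)}{\bar p_{k^*}(X^n)}.$$
For $\theta^*\in\Theta'$, the last factor is $P_{\theta^*}$-almost surely bounded in $n$ by part 1 of the Condition. ∎

### A.3 Proof of Theorem 4

Put $C=c_2^2/c_0$. Fix $k$, and let $f(x)$ be the average of $p^*$ over the bin containing $x$. Then $f\ge c_0$ and $|p^*-f|\le c_2/k$, so
$$\int\frac{(p^*)^2}{f}=1+\int\frac{(p^*-f)^2}{f}\le1+\frac C{k^2}.$$
After $i-1$ outcomes, the count $N$ in the bin of $x$ is binomial with success probability $a=f(x)/k$. Hence
$$E\,\frac1{N+1}=\frac{1-(1-a)^i}{ia}\le\frac1{ia},\qquad\text{and so}\qquad E\,\frac1{\bar p_k(x\mid X^{i-1})}\le\frac{1+k/i}{f(x)}.$$
By Jensen's inequality,
$$r_i(P^*,\bar P_k)\le\ln E\,\frac{p^*(X_i)}{\bar p_k(X_i\mid X^{i-1})}\le\ln\Big[\Big(1+\frac ki\Big)\Big(1+\frac C{k^2}\Big)\Big]\le\frac ki+\frac C{k^2}. \tag{8}$$

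Let $J=\lfloor\log_8n\rfloor$ and $\mathbf s=((8^j-1,2^j))_{j=0}^J$. This strategy uses $2^j$ bins for the $7\cdot8^j$ outcomes with $8^j\le i<8^{j+1}$. By (8), its risk on each of them is at most $(1+C)4^{-j}$. By the chain rule and $p_{\rm sw}\ge\pi(\mathbf s)q_{\mathbf s}$,
$$\sum_{i=1}^nr_i(P^*,P_{\rm sw})=E\ln\frac{p^*(X^n)}{p_{\rm sw}(X^n)}\le\sum_{i=1}^nr_i(P^*,Q_{\mathbf s})-\ln\pi(\mathbf s)\le7(1+C)\sum_{j=0}^J2^j-\ln\pi(\mathbf s).$$
The last sum is at most $2n^{1/3}$. The sequence $\mathbf s$ does not depend on $P^*$ and consists of $O(\ln n)$ pairs with entries at most $n$. Since $\pi_{\rm T}(t_i\mid t_i>t_{i-1})\ge\pi_{\rm T}(t_i)$, (5) and (6) give $-\ln\pi(\mathbf s)=O((\ln n)^2)$. ∎

## References

[1] T. van Erven, P. Grünwald and S. de Rooij. Catching up faster in Bayesian model selection and model averaging. *Advances in Neural Information Processing Systems* 20, 417–424, 2007.

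[2] T. van Erven, P. Grünwald and S. de Rooij. Catching up faster by switching sooner: a prequential solution to the AIC-BIC dilemma. arXiv:0807.1005, 2008.

[3] T. van Erven, P. Grünwald and S. de Rooij. Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC-BIC dilemma. *Journal of the Royal Statistical Society B* 74(3), 361–417, 2012.

[4] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. arXiv:1311.6536, 2013.

[5] S. van der Pas and P. Grünwald. Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. arXiv:1408.5724, 2014.

[6] A. R. Barron. *Logically Smooth Density Estimation*. PhD thesis, Stanford University, 1985.

[7] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, 1949.

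[8] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[9] E. Sparre Andersen and B. Jessen. Some limit theorems on set-functions. *Danske Vid. Selsk. Mat.-Fys. Medd.* 25(5), 1948.

[10] A. R. Barron, L. Györfi and E. C. van der Meulen. Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory* 38(5), 1437–1454, 1992.
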